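# Data-Driven Model Predictive Control under Arbitrarily Strong Regularization: The Critical Condition Number of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when data-driven model predictive control (MPC) with terminal equality constraints stabilizes the origin of a linear time-invariant (LTI) system for every ridge regularization weight. The scheme uses the last $n$ measurements and applies $s$ inputs per optimization, where $s$ divides $n$. Either the input is unconstrained, or the plant is stable and the input set is compact and convex. Let $\kappa$ be the condition number of the Gram matrix of the input-state data in normalized coordinates. For noise-free data, we prove exponential stability, uniformly in the weight and the horizon, if $\left(\frac{\kappa+1}{\kappa-1}\right)^2$ exceeds $n/s+2$ by more than a plant-dependent term that decays exponentially in $s$. For unconstrained single-input plants, this bound is asymptotically exact as $n\to\infty$, and for the unit delay it is exact for every $n$. The critical value of $\kappa$ is thus $2+\sqrt3+o(1)$ for the $n$-step scheme, but only $1+(2+o(1))/\sqrt n$ for the one-step scheme. For the $n$-step scheme, the guarantee extends to small output noise with a suitably scaled slack penalty. The ridge weight then needs a lower bound, but no upper bound.

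## I. Introduction

A single persistently exciting trajectory parametrizes all trajectories of a controllable LTI system [2]. Predictive controllers can therefore optimize over a coefficient vector $\alpha$ that multiplies a Hankel matrix of data [3], [4]. Berberich, Köhler, Müller, and Allgöwer [1] gave the first closed-loop guarantees for such a controller. Their robust scheme combines terminal equality constraints, a ridge penalty on $\alpha$, and a slack variable. It applies $n$ inputs after each optimization, where $n$ bounds the system order. Later work removed the terminal constraints [5], derived the guarantees from inherent robustness [6], and treated general terminal ingredients [7]. A survey is given in [8].

In these results, the ridge weight tends to zero with the noise bound, and stability is concluded once that bound is small. Weights used in practice need not lie in this regime. For instance, the proof in [1] requires the product of the weight and an excitation constant $c_{pe}$ to be smaller than the least eigenvalue of the input cost. In the example of [1], the weight is $0.1$, one has $c_{pe}\geq1/367$, and that eigenvalue is $10^{-4}$.

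The effect of a large weight on a single optimization is well understood. It biases the solution [12] by adding a quadratic form in the predicted trajectory [9], [10]. For white excitation and long records, the part of this form that acts on the inputs approaches a penalty on their energy [11]. For other data, the form couples different time instants and is not a sum of stage costs, so the usual shift argument for terminal constraints fails. Convergence can be enforced by an additional constraint [13], and a given regularized model-based controller can be tested by linear matrix inequalities [14]. These approaches do not tell us which experiments are safe for all weights.

In this paper, we ask: *how well conditioned must the data be so that no ridge weight destabilizes the scheme of [1], and does the number $s$ of applied inputs matter?* The answer is the inequality

$$
\frac{\kappa-1}{\kappa+1}<\frac1{\sqrt{n/s+2}},
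$$

where $\kappa$ is the condition number of a normalized data Gram matrix and $s$ divides $n$. Up to a correction that is exponentially small in $s$, it is sufficient for unconstrained plants and for stable plants with compact convex input constraints. For every unconstrained single-input plant, it is asymptotically the best possible condition on $\kappa$ as $n\to\infty$. To our knowledge, neither a guarantee of this kind for non-white data nor a matching instability result was known.

The result also gives the multi-step implementation a new role. In [1], [8], it serves a controllability argument for recursive feasibility. Here it enlarges the tolerable condition number even without noise or input constraints.

Section II introduces the setting. Section III proves stability for noise-free data, and Section IV constructs the matching unstable experiments. Section V treats measurement noise. Section VI gives an example that can be checked by hand, and Section VII concludes the paper.

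## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $(a,b)$ for a stacked vector, and $x_{[a,b]}=(x_a,\dots,x_b)$. For a sequence $\{x_k\}_{k=0}^{N-1}$, the Hankel matrix $H_L(x)$ has the columns $x_{[j,j+L-1]}$, $j=0,\dots,N-L$. The sequence is *persistently exciting of order $L$* if $H_L(x)$ has full row rank.

The unknown plant has a minimal realization

$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k \tag{1}
$$

with $m$ inputs and order $n_x\ge1$. An integer $n\geq n_x$ is known. The goal is to stabilize the origin subject to $u_k\in\mathbb U$. The stage cost is $\ell(u,y)=u^\top Ru+y^\top Qy$ with $Q,R\succ0$.

**Assumption 1.** Either $\mathbb U=\mathbb R^m$, or $A$ is Schur and $\mathbb U$ is compact and convex with $0\in\operatorname{int}\mathbb U$.

A condition number requires a choice of coordinates. We fix a matrix $K$ such that $A_K=A+BK$ is Schur, and we set $v=u-Kx$. Natural choices are $K=0$ for a stable plant, or a gain used to stabilize the experiment. The controller never uses $K$. We choose state coordinates in which the controllability Gramian of $(A_K,B)$ is the identity. These are unique up to an orthogonal transformation. Since $A_KA_K^\top+BB^\top=I$, we have

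$$
x_{k+1}=A_Kx_k+Bv_k,\qquad \|x_{k+1}\|^2\leq\|x_k\|^2+\|v_k\|^2. \tag{2}
$$

Given a prediction horizon $L$ and a recorded trajectory $\{u^d_k,y^d_k\}_{k=0}^{N-1}$ with states $x^d$, let $v^d=u^d-Kx^d$ and

$$
H=\begin{bmatrix}H_1\big(x^d_{[0,N-L-n]}\big)\\ H_{L+n}(v^d)\end{bmatrix}. \tag{3}
$$

**Theorem 1** ([2, Corollary 2]). *If $u^d$ is persistently exciting of order $L+n+n_x$, then the matrix (3), with $u^d$ in place of $v^d$, has full row rank.*

The two matrices differ by an invertible left factor. Hence the following assumption is implied by those of [1, Theorem 3].

**Assumption 2.** The matrix $H$ has full row rank, and $L\geq2n$.

**Definition 1.** Let $\rho$ and $\nu$ be the smallest and largest eigenvalues of $HH^\top$. The *condition number* and the *imbalance* of the data are

$$
\kappa=\frac\nu\rho,\qquad \delta=\frac{\kappa-1}{\kappa+1}.
$$

**Remark 1.** The map from past inputs to the state has the orthonormal rows $[\,\cdots\ A_KB\ \ B\,]$. Thus, if $v^d$ is a stationary ergodic zero-mean signal with spectral density between $\varphi_-I\succ0$ and $\varphi_+I$, then $\limsup_{N\to\infty}\kappa\leq\varphi_+/\varphi_-$ almost surely. In this case, $\kappa$ is controlled by the flatness of the excitation spectrum. Our results assume neither randomness nor a long record.

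By observability, the last $n$ inputs and outputs are in linear bijection with

$$
\xi_t=(x_{t-n},v_{[t-n,t-1]}).
$$

By (2), $\|x_j\|\leq\|\xi_t\|$ for $t-n\leq j\leq t$. All constants below may depend on the plant, $K$, $Q$, $R$, and $\mathbb U$.

## III. Regularized Data-Driven MPC with Noise-Free Data

Section III-A writes the scheme as a perturbation of an MPC problem with a time-invariant stage cost. Section III-B bounds the effect of this perturbation on one optimization, and Section III-C sums these bounds along the closed loop.

### A. Regularized MPC scheme

For a weight $\lambda_\alpha\geq0$, which corresponds to $\lambda_\alpha\bar\varepsilon$ in [1], consider

$$
\begin{aligned}
\min_{\alpha,\bar u,\bar y}\quad&\sum_{k=0}^{L-1}\ell(\bar u_k,\bar y_k)+\lambda_\alpha\|\alpha\|^2\\
\text{s.t.}\quad&\bar u_{[-n,L-1]}=H_{L+n}(u^d)\alpha,\qquad \bar y_{[-n,L-1]}=H_{L+n}(y^d)\alpha,\\
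&\bar u_{[-n,-1]}=u_{[t-n,t-1]},\qquad \bar y_{[-n,-1]}=y_{[t-n,t-1]},\\
&\bar u_{[L-n,L-1]}=0,\qquad\bar y_{[L-n,L-1]}=0,\qquad \bar u_0,\dots,\bar u_{L-1}\in\mathbb U.
\end{aligned} \tag{4}
$$

Throughout, $s$ is a divisor of $n$, and $r=n/s$.

**Algorithm 1 ($s$-step scheme).**

1. At time $t$, solve (4).
2. Apply the first $s$ optimal inputs $\bar u^*_{[0,s-1]}$.
3. Increase $t$ by $s$ and repeat.

We first eliminate $\alpha$, as in [9]. A trajectory on $[-n,L-1]$ is described by $z=(\bar x_{-n},\bar v_{[-n,L-1]})$. The Hankel constraints are equivalent to $H\alpha=z$, and the least value of $\|\alpha\|^2$ under this constraint is $z^\top(HH^\top)^{-1}z$. By Definition 1,

$$
\lambda_\alpha(HH^\top)^{-1}=\mu(I+E),\qquad \mu=\frac{\lambda_\alpha}2\Big(\frac1\rho+\frac1\nu\Big),\qquad E=E^\top,\quad\|E\|\leq\delta. \tag{5}
$$

Set $T=L-n$ and $\tau=\mu/(1+\mu)$, and define

$$
\ell_\tau(x,v)=(1-\tau)\,\ell(u,y)+\tau\|v\|^2,\qquad u=Kx+v,\quad y=Cx+Du.
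$$

Let $\mathcal V_T(x,d)$ be the closed convex set of sequences $v\in\mathbb R^{mT}$ that steer (2) from $x$ to $d$ in $T$ steps with $u_k\in\mathbb U$. Along the trajectory starting at $x$, let

$$
J(x,v)=\sum_{k=0}^{T-1}\ell_\tau(x_k,v_k),\qquad V_T(x,d)=\inf_{v\in\mathcal V_T(x,d)}J(x,v).
$$

The terminal constraints say that $\bar x_T=0$ and $\bar v_{[T,L-1]}=0$. After division by $1+\mu$ and removal of a constant, Problem (4) therefore becomes

$$
\min_{v\in\mathcal V_T(x_t,0)}\ J(x_t,v)+\tau z^\top Ez,\qquad z=(\xi_t,v,0). \tag{6}
$$

### B. Perturbation bounds

The first lemma concerns the unperturbed problem. Its last part follows the standard passage from a cost bound to exponential decay (compare [15]). What matters here is that the constants do not depend on $\tau$.

**Lemma 1.** *Suppose Assumption 1 holds. There exist $c_1,c_2,c_3\geq1$ and $d_0>0$ such that the following hold for all $\tau\in[0,1]$, all horizons $T\geq1$, and all $\|d\|\leq d_0$.*

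*(i) Every trajectory of (2) satisfies*

$$
\sum_{k=0}^T\|x_k\|^2+\sum_{k=0}^{T-1}\|v_k\|^2\leq c_1\big(\|x_0\|^2+J(x_0,v)\big).
$$

*(ii) If $\mathcal V_T(x,d)$ is nonempty, then $V_T(x,d)\leq c_2(\|x\|^2+\|d\|^2)$. It is nonempty if $T\geq n_x$ and $\|x\|\leq d_0$.*

*(iii) For $1\le s\leq T$, define the seminorm*

$$
P(x,v)=\Big(\tau\|x_s\|^2+\sum_{k=s}^{T-1}\ell_\tau(x_k,v_k)\Big)^{1/2}.
$$

*With $c_4=c_1(1+c_2)$ and $\theta_s=c_4(1-1/c_4)^{s/2}$, the minimizer $v^\circ$ of $J(x,\cdot)$ on a nonempty set $\mathcal V_T(x,d)$ satisfies*

$$
P(x,v^\circ)\leq\theta_sc_1^{-1/2}\|x\|+c_3\|d\|. \tag{7}
$$

*Proof.* **(i).** For $\tau=1$, the bound holds because $A_K$ is Schur. For $\tau=0$, choose $F$ with $A+FC$ Schur, and use

$$
x_{k+1}=(A+FC)x_k+(B+FD)u_k-Fy_k
$$

together with $v_k=u_k-Kx_k$. The general bound is a convex combination of these two.

**(ii).** It suffices to bound $\sum(\|x_k\|^2+\|u_k\|^2)$ along one admissible transfer. Let $\mathbb U=\mathbb R^m$. For each of the finitely many $T<2n_x$, the minimum-norm input is linear in the feasible pair $(x,d)$. For $T\geq2n_x$, steer to the origin in $n_x$ steps, wait, and steer to $d$ in the last $n_x$ steps.

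Now let $\mathbb U$ be compact and $\|A^k\|=O(q_A^k)$ with $0<q_A<1$. Apply $u=0$ for $\max\{T-n_x,0\}$ steps, followed by the minimum-norm transfer to $d$. This transfer exists if $T\geq n_x$ or if $\mathcal V_T(x,d)$ is nonempty. Its norm is $O(q_A^T\|x\|+\|d\|)$, so for small $d_0$ it is admissible whenever $q_A^T\|x\|\leq d_0$. If $q_A^T\|x\|>d_0$, then every admissible input has energy

$$
O(T)=O(Tq_A^{2T}\|x\|^2)=O(\|x\|^2).
$$

In both cases, the state energy is bounded as required because $A$ is Schur.

**(iii).** Let $\Sigma_k=\sum_{j=k}^T\|x_j\|^2$ along the optimal trajectory. Its tails are optimal, so (i) and (ii) give $\Sigma_k\leq c_4(\|x_k\|^2+\|d\|^2)$. Thus

$$
\Sigma_{k+1}=\Sigma_k-\|x_k\|^2\leq(1-1/c_4)\Sigma_k+\|d\|^2,
$$

and hence $\|x_s\|^2\leq c_4(1-1/c_4)^s\|x\|^2+c_4\|d\|^2$. Inserting this into $P(x,v^\circ)^2\leq(1+c_2)\|x_s\|^2+c_2\|d\|^2$ proves (7). ∎

To cover noisy data later, we allow an error in the optimality condition of (6). Viewing a regularizer as a perturbation of this condition is also the starting point of [14].

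**Definition 2.** Let $\xi$ induce the current state $x$, and let $0\leq w\leq d_0$. A sequence $v$ is a *$w$-plan at $\xi$* if $v\in\mathcal V_T(x,d)$ for some $\|d\|\leq w$, and there is a vector $f$ with $\|f\|\leq\tau\delta\|(\xi,v)\|+w$ such that

$$
\big(\tfrac12\nabla_vJ(x,v)+f\big)^\top(v'-v)\geq0\qquad\text{for all }v'\in\mathcal V_T(x,d). \tag{8}
$$

The solution of (6) is a $0$-plan, with $f$ equal to the $v$-block of $\tau Ez$.

**Lemma 2.** *Suppose Assumption 1 holds. Let $v$ be a $w$-plan at $\xi$ with terminal state $d$, and let $e=\delta\sqrt\tau\|(\xi,v)\|+\sqrt{c_1}\,w$. Then*

$$
J(x,v)\leq V_T(x,d)+e^2,\qquad P(x,v)\leq\theta_sc_1^{-1/2}\|x\|+c_3w+e. \tag{9}
$$

*Proof.* Let $\Delta=v-v^\circ$, $X=J(0,\Delta)^{1/2}$, and $Y=\frac12\nabla_vJ(x,v^\circ)^\top\Delta$. Optimality of $v^\circ$ gives $Y\geq0$. We have $\sqrt\tau\|\Delta\|\leq X$ by the definition of $\ell_\tau$, and $\|\Delta\|\leq\sqrt{c_1}X$ by Lemma 1(i). Since $J$ is quadratic, (8) with $v'=v^\circ$ yields

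$$
X^2+Y\leq-f^\top\Delta\leq eX.
$$

Therefore $X\leq e$, and

$$
J(x,v)-V_T(x,d)=X^2+2Y\leq2eX-X^2\leq e^2.
$$

By (2), the state reached from zero under $\Delta$ at time $s$ has squared norm at most $\sum_{k<s}\|\Delta_k\|^2$. Hence $P(0,\Delta)\leq X\le e$. The second bound now follows from (7) and the triangle inequality. ∎

### C. Closed-loop guarantees

Define

$$
\Gamma=\frac ns+1+(1+\theta_s)^2. \tag{10}
$$

This number exceeds $n/s+2$ by a term that is exponentially small in $s$. We bound the total energy of the closed loop directly, without requiring the optimal cost to decrease at each step.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $\delta\leq\bar\delta<\Gamma^{-1/2}$. At each time $ks$, $0\leq k<\bar k$, let the first $s$ inputs of a $w_k$-plan be applied. Assume that $s\geq n_x$ or that all $w_k$ vanish. Then*

$$
\sum_{k=0}^{\bar k}\|\xi_{ks}\|^2\leq c_0\Big(\|\xi_0\|^2+\sum_{k<\bar k}w_k^2\Big), \tag{11}
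$$

*where $c_0>1$ depends on $n,s,\bar\delta$, but not on $\bar k$, $\lambda_\alpha$, $L$, or the data.*

*Proof.* Let $v^k$, $d_k$, and $e_k$ be the plan at time $ks$, its terminal state, and the number from Lemma 2. (In this proof, $d_k$ always denotes a terminal state.) Set $V^k=V_T(x_{ks},d_k)$. Split $J(x_{ks},v^k)=J_k'+J_k''$ into the first $s$ stages and the remaining ones. Sums over $k$ run from $0$ to $\bar k-1$, and

$$
\mathcal E^2=\sum e_k^2,\qquad\Omega^2=\|\xi_0\|^2+\sum w_k^2.
$$

Constants in $O(\cdot)$ have the dependence claimed for $c_0$.

**(i). Closed-loop cost.** As in [1, Proposition 1], we shift $v^k$ by $s$ steps and append an $s$-step transfer from $d_k$ to $d_{k+1}$. The transfer exists by Lemma 1(ii) if $s\geq n_x$, and it is zero if all $w_k$ vanish. Thus, for $k+1<\bar k$,

$$
V^{k+1}\leq J_k''+c_2(w_k^2+w_{k+1}^2). \tag{12}
$$

Moreover, $V^0=O(\Omega^2)$, and $J_k'+J_k''\leq V^k+e_k^2$ by (9). Summation gives

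$$
\sum J_k'\leq\mathcal E^2+O(\Omega^2). \tag{13}
$$

The left side is the cost $\sum_t\ell_\tau(x_t,v_t)$ of the closed-loop trajectory. By Lemma 1(i),

$$
\sum_{t=0}^{\bar ks}\|x_t\|^2+\sum_{t=0}^{\bar ks-1}\|v_t\|^2\leq c_1\mathcal E^2+O(\Omega^2). \tag{14}
$$

**(ii). States and tails.** Write $P_k^2=P(x_{ks},v^k)^2=\tau\|x_{(k+1)s}\|^2+J_k''$. The second bound in (9), Minkowski's inequality, and (14) give

$$
\Big(\sum P_k^2\Big)^{1/2}\leq(1+\theta_s)\mathcal E+O(\Omega). \tag{15}
$$

**(iii). Small-gain estimate.** The perturbation at time $ks$ is governed by

$$
\tau\|(\xi_{ks},v^k)\|^2=\tau\|x_{(k-r)s}\|^2+\tau\|v_{[ks-n,ks-1]}\|^2+\tau\|v^k\|^2.
$$

Each applied input occurs in at most $r$ of the past windows. By (13), the middle terms sum to at most $r\mathcal E^2+O(\Omega^2)$. For the last terms, we use $\tau\|v^k\|^2\leq V^k+e_k^2$ and (12). Together with the first terms, this gives

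$$
\sum\big(\tau\|x_{(k-r)s}\|^2+\tau\|v^k\|^2\big)\leq\sum P_k^2+\mathcal E^2+O(\Omega^2).
$$

With (15), we obtain

$$
\Big(\sum\tau\|(\xi_{ks},v^k)\|^2\Big)^{1/2}\leq\sqrt\Gamma\,\mathcal E+O(\Omega).
$$

The definition of $e_k$ now yields $\mathcal E\leq\bar\delta\sqrt\Gamma\,\mathcal E+O(\Omega)$. Hence $\mathcal E=O(\Omega)$, and (14) implies (11). ∎

**Theorem 2.** *Suppose Assumption 1 holds, and fix $n$, a divisor $s$ of $n$, and $\bar\delta<\Gamma^{-1/2}$. There exist $c>0$ and $q\in(0,1)$ such that the following holds for every $\lambda_\alpha\geq0$ and for all horizons and data that satisfy Assumption 2 and $\delta\leq\bar\delta$. If (4) is feasible at $t=0$, then under Algorithm 1*

*(i) it is feasible at every time $ks$,*

*(ii) $u_t\in\mathbb U$ for all $t\geq0$,*

*(iii) $\|\xi_{ks}\|\leq cq^k\|\xi_0\|$ for all $k\geq0$.*

*Proof.* The shifted solution, extended by zeros, is feasible at the next optimization. This proves (i) and (ii). All solutions are $0$-plans. Proposition 1, applied from time $ks$, gives

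$$
\Sigma_k:=\sum_{j\geq k}\|\xi_{js}\|^2\leq c_0\|\xi_{ks}\|^2.
$$

Thus $\Sigma_{k+1}\leq(1-1/c_0)\Sigma_k$, and $\|\xi_{ks}\|^2\leq c_0(1-1/c_0)^k\|\xi_0\|^2$. ∎

The proof explains the number $n/s+2$. The regularizer sees a perturbation once in the plan that creates it and $n/s$ times in later measurement windows. It sees it once more through the states and the tails of later plans, which share the single energy budget (15).

**Remark 2.** Only inequality (7) was used, not the formula for $\theta_s$. For the unit delay $x_{k+1}=u_k$, $y_k=x_k$ with $K=0$, the minimizer is $v^\circ=(0,\dots,0,d)$. Hence (7) holds with $\theta_s=0$, and Theorem 2 holds with $\Gamma=n/s+2$.

## IV. The Critical Condition Number

Theorem 2 treats $E$ as an arbitrary symmetric matrix, although it comes from the Hankel matrix of a single trajectory. We now show that this structure does not improve the asymptotic threshold. In this section, $m=1$ and $\mathbb U=\mathbb R$.

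**Definition 3.** The *critical imbalance* $\delta^*(n,s)$ is the infimum of $\delta$ over all horizons and noise-free data that satisfy Assumption 2 and for which Algorithm 1 fails to be exponentially stabilizing for some $\lambda_\alpha\geq0$. The *critical condition number* is $\kappa^*=(1+\delta^*)/(1-\delta^*)$.

### A. Construction of the experiment

The Gram matrix of a Hankel matrix differs from a Toeplitz matrix only through the two ends of the record (compare [16]). We place a pulse at each end and use a third pulse in the middle to fix the Toeplitz part.

**Lemma 3.** *For each integer $M\geq2$, there is $\gamma_M<M+2$, with $\gamma_M<M+\frac32$ if $M\geq5$, such that the following holds for every $\gamma>\gamma_M$. There are finitely supported real sequences $\phi=\phi^{(\Lambda)}$ on $\mathbb Z$, bounded in $\ell_2$ uniformly in $\Lambda\in\mathbb N$, for which the limits*

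$$
G_{ij}=\lim_{\Lambda\to\infty}\sum_{k=0}^{2\Lambda-1}\phi_{i+k}\phi_{j+k}
$$

*exist and, for $i\geq j$, are given by*

$$
G_{ij}=\begin{cases}\gamma-2,&i=j<M,\\ \gamma,&i=j\geq M,\\ 1,&i=M\text{ and }0\leq j<M,\\ 1,&i<M\text{ and }j=i-M,\\ 0,&\text{otherwise.}\end{cases} \tag{16}
$$

*For $M=2$, formula (16) is asserted only if $j\geq0$ or $i>M$.*

*Proof.* **(i). Gram matrix.** Let $b$ be the indicator sequence of $\{0,\dots,M-1\}$. Let $a_M=1$, $a_{M-1}=-1$, and $a_i=0$ otherwise. For $\beta>0$, set

$$
g=\beta b+\frac a{2\beta},\qquad h=\beta b-\frac a{2\beta},\qquad\gamma_M=\max_{|\zeta|=1}|\hat h(\zeta)|^2,
$$

where $\hat h(\zeta)=\sum_ih_i\zeta^i$. By the Fejér–Riesz theorem, a nonnegative cosine polynomial is the squared modulus of a real polynomial on the unit circle. Hence there is a finitely supported real $h'\neq0$ with $|\hat h'|^2=\gamma-|\hat h|^2$. Define

$$
\phi_i=g_i+h'_{i-\Lambda}+h_{i-2\Lambda}.
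$$

For fixed $i,j$ and large $\Lambda$, the three pulses do not interact. The autocorrelations of $h$ and $h'$ add up to $\gamma$ at lag zero and to zero at all other lags. Therefore

$$
\begin{aligned}
G_{ij}&=\gamma\mathbf 1_{i=j}+\sum_{k\geq0}(g_{i+k}g_{j+k}-h_{i+k}h_{j+k})\\
&=\gamma\mathbf 1_{i=j}+\sum_{k\geq0}(a_{i+k}b_{j+k}+b_{i+k}a_{j+k}).
\end{aligned}
$$

The sum $\sum_{k\geq0}a_{i+k}b_{j+k}$ equals $0$ for $i>M$ and $b_j$ for $i=M$. For $i<M$, it equals $b_{j+M-i}-b_{j+M-1-i}=\mathbf 1_{j=i-M}-\mathbf 1_{j=i}$. This proves (16).

**(ii). Bound on $\gamma_M$.** Write $\zeta=e^{2\mathrm i\psi}$, $S=\sin\psi$, and $S_M=\sin M\psi$. By symmetry, we may take $0\leq\psi\leq\pi/2$. Since $\hat a\,\overline{\hat b}=\zeta^M-1$,

$$
|\hat h|^2=\beta^2\frac{S_M^2}{S^2}+\frac{S^2}{\beta^2}+2S_M^2.
$$

For $M\geq3$, choose $\beta^2=1/(M-1)$. If $S\geq1/(M-1)$, then $S^2/\beta^2$ lies between $1/(M-1)$ and $M-1$. Hence $|\hat h|^2\leq M+1+1/(M-1)$.

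If $S<1/(M-1)$, then $\psi<\pi/M$, and we use the identity

$$
\sum_{k=0}^{M-1}\frac1{\sin^2(\psi+k\pi/M)}=\frac{M^2}{S_M^2}.
$$

The sum of the terms with $k\geq1$ is even and convex on $|\psi|<\pi/M$, with value $(M^2-1)/3$ at zero. Thus $S_M^2/S^2\leq M^2-\frac{M^2-1}3S_M^2$, which gives

$$
|\hat h|^2<M+1+\frac2{M-1}+\frac{5-M}3S_M^2.
$$

These two estimates prove the claims for $M\geq4$. For $M=3$, set $\varsigma=4S^2\in[0,4]$. Then $2|\hat h|^2=9+\varsigma(1-\varsigma)(4-\varsigma)<10$.

For $M=2$, choose $\beta^2=1/2$, so that $\sqrt2\,\hat h=1+2\zeta-\zeta^2$. The maximum $|\hat h|^2=4$ is attained only at $\zeta=\pm\mathrm i$, where $\sqrt2\,\hat h=2\pm2\mathrm i$ and $\zeta^{-2}=-1$. Giving $b_{-2}$ a small positive value therefore lowers the maximum below $4$. It leaves the asserted entries of $G$ unchanged. ∎

To turn $\phi$ into an experiment, let $M\in\{r,r+1\}$ with $M\geq2$. Drive (2) from rest with $v_{si+s-1}=\phi_i$ and all other inputs zero. Start recording at time $s(M-r)$, and choose $N$ so that $H$ has $2\Lambda s$ columns.

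Group the inputs into blocks $\mathbf v_i=v_{[si,si+s-1]}$, and set $\tilde A=A_K^s$ and $\tilde B=[A_K^{s-1}B\ \cdots\ B]$. Let $Z$ be the linear map that sends $(\mathbf v_i)_{i\leq M}$ to

$$
(x,\mathbf v_{M-r},\dots,\mathbf v_M),\qquad x=\sum_{i<M-r}\tilde A^{M-r-1-i}\tilde B\,\mathbf v_i.
$$

Its rows are orthonormal. Define

$$
\mathcal G=Z(G\otimes I_s)Z^\top=\begin{bmatrix}\mathcal G_{\xi\xi}&\mathcal G_{\xi v}\\ \mathcal G_{\xi v}^\top&\gamma I_s\end{bmatrix},
$$

where the last block corresponds to $\mathbf v_M$.

**Lemma 4.** *Suppose the eigenvalues of $\mathcal G$ lie in $[\rho_0,\nu_0]$ with $\rho_0>0$, and the feedback*

$$
v_{[t,t+s-1]}=\mathcal G_{\xi v}^\top\mathcal G_{\xi\xi}^{-1}\xi_t \tag{17}
$$

*gives a closed-loop eigenvalue of modulus greater than one. Then, for every sufficiently large $L$, Algorithm 1 with the above data is unstable for all sufficiently large $\Lambda$ and $\lambda_\alpha$. Moreover, $\delta^*(n,s)\leq(\nu_0-\rho_0)/(\nu_0+\rho_0)$.*

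*Proof.* Consider the rows $(v_l,\dots,v_{l+2\Lambda s-1})$, $l\in\mathbb Z$. Rows $l$ and $l'$ are orthogonal unless $l\equiv l'\pmod s$. In that case, their inner product tends to $G_{\lfloor l/s\rfloor,\lfloor l'/s\rfloor}$. All rows are uniformly bounded, and the state rows of $H$ are absolutely summable combinations of them. By dominated convergence and (16),

$$
HH^\top\to\operatorname{diag}(\mathcal G,\gamma I)\qquad(\Lambda\to\infty).
$$

Since $\gamma$ is a diagonal entry of $\mathcal G$, the limit has its spectrum in $[\rho_0,\nu_0]$.

The control law is linear in $\xi_t$. It minimizes $\lambda_\alpha^{-1}\sum\ell+z^\top(HH^\top)^{-1}z$ over an affine set, so it depends continuously on $(HH^\top,\lambda_\alpha^{-1})$, also at $\lambda_\alpha^{-1}=0$. Pass to the limit in $\Lambda$ and $\lambda_\alpha$, and minimize over the inputs after the first $s$. What remains is the quadratic form of $\mathcal G^{-1}$ at $(\xi_t,v_{[t,t+s-1]})$, plus $\gamma^{-1}$ times the least energy needed to steer $x_{t+s}$ to zero in $T-s$ steps.

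This second form tends to zero as $L\to\infty$, because $A_K$ is Schur. Hence the law tends to (17), and both claims follow from continuity of eigenvalues. ∎

For large $\Lambda$, these inputs $u^d$ are also persistently exciting of order $L+2n$. Indeed, at the onset of the middle pulse, $H_{L+2n}(u^d)$ has a square submatrix that tends to a nonsingular anti-triangular matrix.

### B. Sharpness of the stability condition

**Theorem 3.** *Let $m=1$ and $\mathbb U=\mathbb R$. For every plant (1), every stabilizing $K$, and all $Q,R\succ0$,*

$$
\sqrt{n/s+2}\;\delta^*(n,s)\to1\qquad(n\to\infty), \tag{18}
$$

*uniformly over the divisors $s$ of $n$. In particular,*

$$
\kappa^*(n,n)\to2+\sqrt3,\qquad\kappa^*(n,1)=1+\frac{2+o(1)}{\sqrt n}.
$$

*For the unit delay with $K=0$, one has $\delta^*(n,s)=(n/s+2)^{-1/2}$ for all $n$ and all divisors $s$.*

*Proof.* Theorem 2 gives $\delta^*\geq\Gamma^{-1/2}$. Any sequence of pairs with $n=rs\to\infty$ has a subsequence on which either $r$ is fixed and $s\to\infty$, or $r\to\infty$. In both cases, $\Gamma/(r+2)\to1$. It remains to prove the upper bounds.

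**(i). Unit delay.** Take $M=r+1$, and choose $\gamma\in(\gamma_M,M+2)$ close to $M+2$. The matrix $G^0=(G_{ij})_{i,j=0}^M$ has the eigenvalues $\gamma-2$ and $\gamma-1\pm\sqrt{M+1}$. The state $x$ is the last entry of $\mathbf v_0$, so $\mathcal G$ is a principal submatrix of $G^0\otimes I_s$.

Under (17), the last entries of successive input blocks satisfy a recursion with characteristic polynomial

$$
\zeta^M-\frac1{\gamma-2}\sum_{i=0}^{M-1}\zeta^i. \tag{19}
$$

This polynomial is negative at $\zeta=1$, so it has a real root greater than one. Lemma 4 gives $\delta^*\leq\sqrt{M+1}/(\gamma-1)$. Letting $\gamma\uparrow M+2$ yields $\delta^*\leq(r+2)^{-1/2}$. Equality follows from Remark 2.

**(ii). Fixed $r$ and $s\to\infty$.** Keep $M$ and $\gamma$ as in (i). For $s\geq n_x$, split each input block into the coordinates

$$
\mathbf v_i'=(\tilde B\tilde B^\top)^{-1/2}\tilde B\,\mathbf v_i\in\mathbb R^{n_x}
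$$

and its component in $\ker\tilde B$. This splitting is orthogonal, $G\otimes I_s$ does not couple the two parts, and only the first part drives the state. Hence $\mathcal G$ and the closed loop under (17) split accordingly.

The first part has fixed dimension. Its dynamics over one block are $x^+=\tilde Ax+(\tilde B\tilde B^\top)^{1/2}\mathbf v'$, where $\tilde A\to0$ and $\tilde B\tilde B^\top=I-\tilde A\tilde A^\top\to I$. Thus its Gram matrix tends to $G^0\otimes I_{n_x}$, and its closed loop tends to $n_x$ copies of the recursion (19). It is therefore unstable for large $s$.

The Gram matrix of the second part is a principal submatrix of $G^0\otimes I$. Lemma 4 gives $\limsup_{s\to\infty}\delta^*\leq\sqrt{M+1}/(\gamma-1)$, and we again let $\gamma\uparrow M+2$.

**(iii). The case $r\to\infty$.** Take $M=r\geq5$ and $\gamma=M+\frac32$. All estimates in this part are uniform in $s$, because $\|\tilde B\|\leq1$ and $\sum_i\|\tilde A^i\|\leq\sum_i\|A_K^i\|$.

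In $G-\gamma I$, the diagonal part has norm $2$. The third case of (16), together with its transpose, contributes a matrix of norm $\sqrt M$, and the fourth case one of norm at most $2$. Hence

$$
\|\mathcal G-\gamma I\|\leq\sqrt M+4. \tag{20}
$$

Further, $\mathcal G_{\xi v}^\top=[\,0\ \ I_s\ \cdots\ I_s\,]$ and $\mathcal G_{\xi\xi}=(M-\frac12)I+\Xi$, where $\Xi$ comes from the fourth case of (16). We have $\|\Xi\|\leq2$. The input-input blocks of $\Xi$ vanish, and its block between $x$ and $\mathbf v_i$ is $\tilde A^{M-1-i}\tilde B$. Thus $\|\Xi\mathcal G_{\xi v}\|=O(1)$, and

$$
\mathcal G_{\xi\xi}^{-1}\mathcal G_{\xi v}=\frac{\mathcal G_{\xi v}-\mathcal G_{\xi\xi}^{-1}\Xi\mathcal G_{\xi v}}{M-\frac12}=\frac{\mathcal G_{\xi v}}{M-\frac12}+O(M^{-2}).
$$

For $|\zeta|\geq1$ and $\mathbf w\in\mathbb C^s$, the block sequence $\zeta^k\mathbf w$ has at $k=0$ the extended state

$$
\big(\zeta^{-M}(\zeta I-\tilde A)^{-1}\tilde B\mathbf w,\ \zeta^{-M}\mathbf w,\ \dots,\ \zeta^{-1}\mathbf w\big),
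$$

whose norm is $O(\sqrt M)\|\mathbf w\|$. The sequence therefore solves the closed loop if and only if $\chi(\zeta)\mathbf w=0$, where $\chi$ is analytic and

$$
\chi(\zeta)=\Big(1-\frac1{M-\frac12}\sum_{i=1}^M\zeta^{-i}\Big)I_s+O(M^{-3/2}).
$$

Set $\zeta=1+\omega/M^2$ with $|\omega-1|\leq\frac12$. Then $|\zeta|>1$ and $\sum_{i=1}^M\zeta^{-i}=M-\omega/2+O(1/M)$, so

$$
2M\chi(\zeta)=(\omega-1)I_s+O(M^{-1/2}).
$$

For large $M$, the error has norm below $\frac12$. Scaling it to zero then creates no singular matrix on $|\omega-1|=\frac12$. By the argument principle, $\det\chi$ vanishes inside this circle, so (17) is unstable. Lemma 4 and (20) give

$$
\delta^*\leq\frac{\sqrt r+4}{r+\frac32}=\frac{1+o(1)}{\sqrt{r+2}}.\qquad∎
$$

Theorem 3 shows that an upper bound on the ridge weight cannot be dropped under persistence of excitation alone, even for exact data. It also reveals a cost of overestimating the order. A larger $n$ drives the critical condition number of the one-step scheme to one, whereas that of the $n$-step scheme tends to a constant independent of the plant.

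**Remark 3.** The threshold is a worst case over experiments. A particular data set with $\kappa>\kappa^*$ may still be stabilizing for all weights. Our construction uses the two ends of the record, so the threshold for periodic or random excitation may be larger.

## V. Robust Data-Driven MPC

We now extend Theorem 2 for $s=n$ to noisy outputs. Section V-A states the scheme, Section V-B shows that its solutions are $w$-plans, and Section V-C derives stability.

### A. Robust MPC scheme

The available outputs are $y^d_k+\varepsilon^d_k$ offline and $y_t+\varepsilon_t$ online, with $\|\varepsilon_t\|\leq\bar\varepsilon$. Let $\mathcal N=H_{L+n}(\varepsilon^d)$. Following [1], we add $\lambda_\sigma\|\sigma\|^2$ to the cost of (4) and replace its Hankel and initial conditions for the output by

$$
\bar y+\sigma=\big(H_{L+n}(y^d)+\mathcal N\big)\alpha,\qquad\bar y_{[-n,-1]}=y_{[t-n,t-1]}+\varepsilon_{[t-n,t-1]}. \tag{21}
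$$

We call this the *robust problem*. As in [5], [6], we omit the non-convex bound on $\sigma$. Under Assumption 2, the robust problem is always feasible. The quantities $H$, $\delta$, and $\mu$ are unaffected by output noise, and $\xi_t$ still denotes the true extended state.

For a constant $c_\sigma\geq1$ to be chosen, we consider weights with

$$
\lambda_\alpha>0,\qquad\lambda_\sigma\geq c_\sigma(1+\mu),\qquad\lambda_\sigma\|\mathcal N\|\leq\sqrt{\lambda_\alpha(1+\mu)}. \tag{22}
$$

Set $\eta^2=(1+\mu)/\lambda_\sigma\leq1/c_\sigma$. The last condition in (22) then reads $\lambda_\sigma\|\mathcal N\|^2\leq\eta^2\lambda_\alpha$.

### B. Error bound

**Lemma 5.** *Suppose Assumptions 1 and 2 and (22) hold, and $\mathcal V_T(x_t,0)$ is nonempty. There is $c_w>0$, depending on $n$ and $L$ but not on the data, the weights, or $c_\sigma$, with the following property. If $w=c_w(\eta\|\xi_t\|+\bar\varepsilon)\leq d_0$, then the first $T$ optimal inputs of the robust problem, applied from $x_t$, form a $w$-plan at $\xi_t$.*

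*Proof.* Write $\omega=\eta\|\xi_t\|+\bar\varepsilon$ and $H^\dagger=H^\top(HH^\top)^{-1}$. Note that $\lambda_\alpha/\rho\leq2\mu$.

**(i). Cost bound.** Let $v^\circ$ attain $V_T(x_t,0)$. By Lemma 1, $\|v^\circ\|=O(\|\xi_t\|)$. The choice

$$
\alpha=H^\dagger(\xi_t,v^\circ,0),\qquad\sigma=\mathcal N\alpha-(\varepsilon_{[t-n,t-1]},0)
$$

is feasible. Its stage cost is $O(\|\xi_t\|^2)$, and

$$
\lambda_\alpha\|\alpha\|^2=O(\mu\|\xi_t\|^2),\qquad\lambda_\sigma\|\sigma\|^2\leq2\eta^2\lambda_\alpha\|\alpha\|^2+2n\lambda_\sigma\bar\varepsilon^2.
$$

The optimal cost is therefore $O(\lambda_\sigma\omega^2)$. It follows that $\|\sigma^*\|=O(\omega)$ and $\|\mathcal N\alpha^*\|=O(\omega)$.

**(ii). Prediction error.** The vector $z^*=H\alpha^*$ describes a true trajectory with input $\bar u^*$, and its output differs from $\bar y^*$ by $O(\omega)$. By observability, its initial state is within $O(\omega)$ of $x_{t-n}$, and its state at time $T$ is $O(\omega)$.

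Apply $\bar u^*_{[0,T-1]}$ from $x_t$, and let $v$ and $d$ be the resulting $v$-sequence and terminal state. Then $\|d\|=O(\omega)$ and $\|z^*-(\xi_t,v,0)\|=O(\omega)$. The resulting output is within $O(\omega)$ of $\bar y^*_{[0,T-1]}$.

**(iii). Optimality condition.** For $v'\in\mathcal V_T(x_t,d)$, the difference $\Delta=v'-v$ generates a trajectory $(\Delta u,\Delta y)$ from rest to rest. Extend it by zeros to $[-n,L-1]$, and let $\tilde\Delta=(0,\Delta,0)$ be its $z$-vector. By convexity of $\mathbb U$, the direction

$$
(H^\dagger\tilde\Delta,\ \mathcal NH^\dagger\tilde\Delta,\ \Delta u,\ \Delta y)
$$

is feasible for $(\alpha,\sigma,\bar u,\bar y)$ at the optimum. Dividing the directional derivative of the cost by $2(1+\mu)$ and using (5), we obtain

$$
\begin{aligned}
0\leq{}&(1-\tau)\sum_{k=0}^{T-1}\big(\bar u_k^{*\top}R\Delta u_k+\bar y_k^{*\top}Q\Delta y_k\big)+\tau z^{*\top}(I+E)\tilde\Delta\\
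&+\frac{\lambda_\sigma}{1+\mu}\sigma^{*\top}\mathcal NH^\dagger\tilde\Delta.
\end{aligned}
$$

By (ii), the first line equals $(\frac12\nabla_vJ(x_t,v)+f_1)^\top\Delta$, where $f_1$ is independent of $\Delta$ and $\|f_1\|\leq\tau\delta\|(\xi_t,v)\|+O(\omega)$. By (22), the second line equals $f_2^\top\Delta$ with

$$
\|f_2\|\leq\frac{\lambda_\sigma\|\mathcal N\|}{(1+\mu)\sqrt\rho}\|\sigma^*\|\leq\sqrt2\,\|\sigma^*\|=O(\omega).
$$

Thus (8) holds with $f=f_1+f_2$. ∎

### C. Robust exponential stability

**Theorem 4.** *Suppose Assumption 1 holds. Fix $n$, $s=n$, $L\geq2n$, $\bar\delta<\Gamma^{-1/2}$, and a radius $\varrho>0$. There exist $c_\sigma\geq1$, $\bar\varepsilon_0,c>0$, and $q\in(0,1)$ with the following property. Let the data satisfy Assumption 2 and $\delta\leq\bar\delta$, let the weights satisfy (22), and let $\bar\varepsilon\leq\bar\varepsilon_0$. If $\|\xi_0\|\leq\varrho$ and the noise-free problem (4) is feasible at $\xi_0$, then the $n$-step scheme based on the robust problem satisfies $u_t\in\mathbb U$ for all $t\ge0$, and*

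$$
\|\xi_{kn}\|\leq c\big(q^k\|\xi_0\|+\bar\varepsilon\big)\qquad\text{for all }k\geq0. \tag{23}
$$

*Proof.* Set $w_j=c_w(\eta\|\xi_{jn}\|+\bar\varepsilon)$. We show by induction that a $w_j$-plan is applied at each time $jn$. Assume this for $j<\bar k$, and let $\Sigma_k=\sum_{j=k}^{\bar k}\|\xi_{jn}\|^2$. Proposition 1, applied from time $kn$, gives

$$
\Sigma_k\leq c_0\|\xi_{kn}\|^2+2c_0c_w^2\big(\eta^2\Sigma_k+(\bar k-k)\bar\varepsilon^2\big).
$$

Choose $c_\sigma\geq4c_0c_w^2$, and set $c_5=2c_0\max\{1,2c_w^2\}$. Then

$$
\Sigma_k\leq c_5\big(\|\xi_{kn}\|^2+(\bar k-k)\bar\varepsilon^2\big).
$$

With $q^2=1-1/c_5$, this implies $\Sigma_{k+1}\leq q^2\Sigma_k+(\bar k-k)\bar\varepsilon^2$ for $k<\bar k$. We iterate and use $\bar kq^{2\bar k}\leq c_5$ and $\sum_{i\geq1}iq^{2(i-1)}=c_5^2$ to obtain

$$
\|\xi_{\bar kn}\|^2=\Sigma_{\bar k}\leq c_5q^{2\bar k}\|\xi_0\|^2+2c_5^2\bar\varepsilon^2. \tag{24}
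$$

Hence $w_{\bar k}\leq d_0$ if $c_\sigma$ is large and $\bar\varepsilon_0$ is small, independently of $\bar k$.

The set $\mathcal V_T(x_{\bar kn},0)$ is nonempty. For $\bar k=0$, this is assumed. Otherwise, shift the previous plan and append an $n$-step transfer from its terminal state to zero, using Lemma 1(ii). Lemma 5 now completes the induction, and (24) proves (23). The input constraints hold by construction. ∎

Condition (22) places no upper bound on $\lambda_\alpha$. With $\lambda_\sigma=c_\sigma(1+\mu)$, its last inequality reduces to

$$
\frac{\lambda_\alpha}{1+\mu}\geq c_\sigma^2\|\mathcal N\|^2.
$$

The left side increases with $\lambda_\alpha$ and is at least $\rho/2$ for $\lambda_\alpha\geq\rho$. Thus the single signal-to-noise condition $\rho\geq2c_\sigma^2\|\mathcal N\|^2$ admits every $\lambda_\alpha\geq\rho$, with the same constants in (23). The offline noise leaves no residual error, as is also known for MPC with proportional model errors [17].

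**Remark 4.** The slack variable does not remove the instability of Section IV. For exact data and $\mathbb U=\mathbb R$, the robust control law tends to that of (4) as $\lambda_\sigma\to\infty$. The unstable examples therefore persist for large $\lambda_\sigma$, and these weights satisfy (22). They also persist under the constraint $\|\sigma_k\|_\infty\leq\bar\varepsilon(1+\|\alpha\|_1)$ of [1], for any fixed design value $\bar\varepsilon>0$. That constraint is inactive for large $\lambda_\sigma$, since $\|\sigma^*\|/\|\xi_t\|\to0$ while $\|\alpha^*\|/\|\xi_t\|$ stays bounded away from zero.

## VI. Example

Consider the unit delay $y_t=u_{t-1}$ with $K=0$, $n=s=1$, $L=3$, and no constraints. We record $N=17$ noise-free samples with $y_0^d=2$ and

$$
u^d=(-1,2,0,0,0,0,2,0,2,0,0,0,0,2,4,-2,0).
$$

This input is persistently exciting of order $L+2n=5$, and

$$
HH^\top=\operatorname{diag}\left(\begin{bmatrix}17&-4&8\\-4&17&6\\8&6&32\end{bmatrix},\,32I_2\right),\qquad\kappa\approx4.15.
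$$

The terminal constraints force $\bar u_1=\bar u_2=0$. Minimizing over $\bar u_0$ gives

$$
u_t=\frac{\lambda_\alpha\,(134\,u_{t-1}+160\,u_{t-2})}{273\lambda_\alpha+6652\,(Q+R)}.
$$

The closed loop is exponentially stable if and only if $\lambda_\alpha<\frac{6652}{21}(Q+R)$. Above this value it diverges, although the plant is stable, the predictions are exact, and the terminal constraints are met at every step.

Now change the first input sample from $-1$ to $0$. The eigenvalues of $HH^\top$ become $24\pm8\sqrt3$, $16$, $32$, and $32$, so $\kappa=2+\sqrt3$ exactly. The control law is

$$
u_t=\frac{\lambda_\alpha}{\lambda_\alpha+24(Q+R)}\cdot\frac{u_{t-1}+u_{t-2}}2,
$$

and one closed-loop pole tends to $1$ as $\lambda_\alpha\to\infty$. By Theorem 3, every data set with a smaller condition number is stabilizing for all weights.

If the order of this plant is overestimated, the $n$-step scheme keeps the threshold $2+\sqrt3\approx3.73$. For the one-step scheme, it drops to $2$ at $n=7$ and to $3/2$ at $n=23$.

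## VII. Conclusion

We determined how well conditioned the data must be for ridge-regularized data-driven MPC with terminal equality constraints to stabilize the origin for every weight. For unconstrained single-input plants and a large order bound $n$, the critical condition number is asymptotically independent of the plant and the stage cost. It tends to $2+\sqrt3$ for the $n$-step scheme and to one for the one-step scheme. The sufficient condition also covers multi-input plants and stable plants with compact convex input constraints. For the $n$-step scheme, it extends to small measurement noise.

Several questions remain open. Our bound on $\theta_s$ is conservative when $s$ is short compared with the time constants of the plant, and we do not know the exact threshold for general plants at finite $n$. We also have not determined the threshold for periodic experiments, nor treated output constraints or nonzero setpoints.
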